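\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\gm}{\hat{\theta}^{\mathrm{GM}}}
\newcommand{\av}{\hat{\theta}^{\mathrm{Av}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{Optimal Stratification for Geometric-Median Aggregation\\ in High-Dimensional Sparse Regression}}
\author{Claude}
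\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified Subsampling (SS) fits a Huber--Lasso in each of $K$ data-dependent strata of $N$ rows and returns the geometric median of the fits. We ask which vectors it can return as the strata vary. For Gaussian design and noise, and polynomially many strata, the attainable bounded sparse vectors are asymptotically those in an $\ell_1$ ball, whose radius we find with its sharp constant. The radius is the one that averaging would reach with $N\log N$ rows per stratum. Consequently, with the best strata, SS passes from inconsistency to the full-sample rate at $N=2\varrho s\log(p/s)/\log s$, where $\varrho$ is the largest fraction of variance that the signal may explain. Averaging needs $\log s$ times as many rows. Under noise with tail index $\kappa>2$ the gap is polynomial: SS needs only $s^{(\kappa+1)/(\kappa+2)+o(1)}$ rows per stratum, fewer than the sparsity $s$. Strata formed from the covariates alone cannot improve on the rate of a single stratum when $p\ge n^2$.
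\end{abstract}

\section{Introduction}

A common way to make a sparse regression estimator robust is to split the sample, fit each part, and take a median of the fits. The split is usually independent of the data. Mittal \& Chauhan~\cite{mc} depart from this convention. Their SS estimator sorts the rows by distance from the coordinatewise median, fits a Huber--Lasso in each stratum, and returns the geometric median.

Once the partition may depend on the data, it is something to optimize. \emph{Which vectors can SS return as the partition varies, and how small can the strata be before no partition gives full-sample accuracy?} One might guess that each stratum needs about $2s\log(p/s)$ rows, the threshold for noiseless $\ell_1$ recovery~\cite{dt}. Up to a signal-to-noise factor, this is right for averaging. It is wrong for the geometric median, which weights each fit by its inverse distance. Most strata can be given distant fits whose directions nearly cancel. A fraction of about $N^{-1/2}$ of the strata then decides the output, and these can be filled with the most extreme rows.

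\paragraph{Related work.}
\emph{Aggregation over fixed blocks.}
The closest estimator is the geometric median of Lasso fits of Minsker~\cite{minsker}, whose error bound has the single-block order $\sqrt{s\log p/N}$. Lee et al.~\cite{lee} and Battey et al.~\cite{battey} reach the full-sample rate by de-biasing the local fits, with guarantees that need at least order $s^2\log p$ rows per block. Proposition~4.3 of~\cite{mc} asserts a pooled rate for SS itself. Our Proposition~\ref{prop:cov} shows that this assertion fails.

\emph{Data selection.}
Ma et al.~\cite{ma}, Hanneke et al.~\cite{hanneke}, Barak-Pelleg \& Berend~\cite{bb} and Borodow~\cite{borodow} let an informed selector choose a subset for a fixed learner. We take the same view of the stratifier, who sees all the data. Unlike a selector, a stratifier must use every row.

\emph{Manipulation by grouping.}
Percus \& Percus~\cite{percus} reverse a comparison by splitting the data, and Shumailov et al.~\cite{shumailov} attack stochastic gradient descent by reordering it. We know of no earlier characterization of the outputs of an aggregated sparse estimator over all partitions.

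\emph{Tools.}
Lemma~\ref{lem:budget} rests on the quotient property of Gaussian matrices; see Wojtaszczyk~\cite{woj}. The constant $\sigma\sqrt{N/(2\log(p/N))}$ for the $\ell_1$ cost of interpolating noise appears in Wang, Donhauser \& Yang~\cite{wdy}. Our sparse atoms combine Maurey's empirical method~\cite{pisier} with systematic sampling~\cite{madow}.

\paragraph{Contributions.}
\begin{enumerate}\setlength\itemsep{1pt}
\item A stratification that steers the aggregate to a prescribed vector, using $O(\log n)$ null columns (Algorithm~\ref{alg}, Proposition~\ref{prop:steer}).
\item The sharp $\ell_1$ radius of the attainable set, for the geometric median and for the average. The upper bounds hold for all partitions and tunings at once (Theorem~\ref{thm:main}).
\item The exact exponent of this radius for the geometric median under polynomial noise tails (Theorem~\ref{thm:heavy}).
\item The resulting thresholds for full-sample accuracy (Corollary~\ref{cor}), and a lower bound for all strata based on covariates alone (Proposition~\ref{prop:cov}).
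\end{enumerate}

\section{Problem Statement}

The data are $(x_i,y_i)_{i=1}^n$ with $x_i\in\R^p$ and
\[
y_i=x_i^\top\ts+\varepsilon_i,\qquad \|\ts\|_0\le s,\qquad \|\ts\|_2\le R,
\]
where $R>0$ is fixed and $n=KN$. A \emph{stratification} is a partition of the rows into sets $I_1,\dots,I_K$ of size $N$. Let $\rho_\tau$ be the Huber loss, with derivative $\psi_\tau(u)=\operatorname{clip}(u,-\tau,\tau)$. A \emph{fit} on a set $I$ of $N$ rows is any
\[
\hth_I\in\arg\min_\theta\Bigl\{\frac1N\sum_{i\in I}\rho_\tau(y_i-x_i^\top\theta)+\lambda\|\theta\|_1\Bigr\},\qquad \tau\in(0,\infty],\quad\lambda>0 .
\]
Write $\hth_k=\hth_{I_k}$. We compare the SS aggregate with the average:
\[
\gm\in\arg\min_\theta\sum_k\|\hth_k-\theta\|_2,\qquad \av=\frac1K\sum_k\hth_k .
\]
With $H=\log(p/N)$ and noise variance $\sigma^2$, the attainable radii will be values of
\begin{equation}\label{eq:B}
B(t)=\min_{b\in\R^p}\Bigl\{\|b\|_1+A_t\sqrt{\sigma^2+\|b-\ts\|_2^2}\Bigr\},\qquad A_t=\sqrt{\frac{tN}{2H}} .
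\end{equation}
For example, $B(t)=\sigma A_t$ when $\ts=0$.

\section{Proposed Algorithm}

The algorithm assigns to each row a parameter vector that fits it exactly, apart from a few exceptional rows. It then groups rows whose vectors nearly coincide. Each vector is a sparse atom plus a point on a circle.

\subsection{Atoms and Steering Columns}

Given $v\ne0$ and an integer $d$, lay half-open intervals of lengths $|v_j|$ end to end. Put $q=\|v\|_1/d$ and draw $U$ uniformly from $[0,q)$. Let $a_j$ be $q\sgn(v_j)$ times the number of points of $U+q\mathbb Z$ in the $j$th interval. The random vector $a$ takes at most $\|v\|_0+1$ values, which we call the \emph{atoms} of $v$. It satisfies $\supp a\subseteq\supp v$ and
\begin{equation}\label{eq:atoms}
\E a=v,\qquad \|a\|_0\le d,\qquad \|a\|_1=\|v\|_1,\qquad \|a-v\|_2^2\le q\|a-v\|_1\le 2\|v\|_1^2/d .
\end{equation}
The only atom of $0$ is $0$.

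Fix a set $J$ of $2\lceil3\log n\rceil$ \emph{steering columns} outside $\supp\ts$, arranged in pairs. Let $\omega_\ell(\phi)\in\R^p$ equal $(\cos\phi,\sin\phi)$ on the $\ell$th pair and zero elsewhere. Let $\ell_i$ be the first pair on which $x_i$ has Euclidean norm at least $1$, and write these two entries of $x_i$ as $r_i(\cos\alpha_i,\sin\alpha_i)$.

\subsection{Steered Stratification}

\begin{algorithm}[H]
\small
\caption{Steered Stratification}\label{alg}
\KwIn{Data; a vector $\theta$ vanishing on $J$; $\gamma>0$; a division of the rows into classes of sizes $n_j$ with scales $T_j$, one of which is the \emph{lead} class $*$}
\KwOut{A stratification}
$D_*\leftarrow T_*N^{2\gamma}$, and $D_j\leftarrow T_jN^{1/2-\gamma}$ for $j\ne*$\;
$\chi\leftarrow(D_*/n_*)\sum_{j\ne*}n_j/D_j$; form the atoms of $(1+\chi)\theta$ with $d=\lceil N^{1-\gamma}\rceil$\;
Assign these atoms uniformly at random to the lead rows, each to $n_*$ times its probability many rows, rounded up or down. Assign the atom $0$ to all other rows\;
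\For{each row $i$, with class $j$ and atom $a$}{
$c\leftarrow(D_j^2-\|a-\theta\|_2^2)^{1/2}$, \ $z_i\leftarrow\operatorname{clip}\bigl((y_i-x_i^\top a)/(cr_i),-1,1\bigr)$\;
Draw a fair sign $\varsigma_i$ and set $\phi_i\leftarrow\alpha_i-\varsigma_i\arccos z_i \bmod 2\pi$\;
}
In each \emph{group} of rows with the same class, atom and $\ell_i$, sort by $\phi_i$ and cut consecutive \emph{runs} of $N$ rows\;
\Return the runs, together with a random partition of the leftover rows
\end{algorithm}

If a step is undefined, the algorithm returns a uniformly random stratification. Apart from forming the atoms, it needs one sparse inner product and a scan of $J$ per row, and a sort. The vector assigned to row $i$ is $\tc_i=a+c\,\omega_{\ell_i}(\phi_i)$, which lies at distance exactly $D_j$ from $\theta$. If $z_i$ is not clipped, then
\begin{equation}\label{eq:exact}
x_i^\top\tc_i=y_i,\qquad x_i^\top\omega_{\ell_i}(\phi_i+\pi/2)=\varsigma_ir_i\sqrt{1-z_i^2}.
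\end{equation}

\section{Theoretical Analysis}

\subsection{Targets and Assumptions}\label{sec:ass}

The following assumptions hold throughout.

\begin{assumption}[Gaussian design]
The $x_i$ are i.i.d.\ $\mathcal N(0,I_p)$.
\end{assumption}

\begin{assumption}[Noise]
The $\varepsilon_i$ are i.i.d.\ and independent of the design. Their law is fixed, with mean zero and variance $\sigma^2>0$. Either \emph{(G)} it is Gaussian, or \emph{(P)} $x^{\kappa}\Prob(|\varepsilon_i|>x)$ has a positive finite limit as $x\to\infty$, for some $\kappa>2$.
\end{assumption}

\begin{assumption}[Many strata]\label{ass:reg}
$n\to\infty$, and $n^{c_0}\le N\le n^{1/9}$, $n\le p\le n^{C_0}$ and $s\le N^2$, for constants $c_0,C_0>0$.
\end{assumption}

Thus $8\log N\le H=O(\log N)$. We write ``w.h.p.'' for ``with probability tending to one''. The notation $f\lesssim g$ means $f\le(\log n)^Cg$ for a constant $C$ and all large $n$. A \emph{target} is a function $\theta$ of $(y,X_{-J})$ that vanishes on $J$, with $\|\theta\|_0\le N^2$ and $\|\theta\|_2$ bounded by a constant. It may be an estimator, or a fixed vector unrelated to $\ts$.

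\paragraph{Scores.}
Under (G), fix $t\in\{1,\log N\}$ and let $b$ attain~\eqref{eq:B}. Put $\nu^2=\sigma^2+\|b-\ts\|_2^2$ and $\mu=(\ts-b)/\nu$. Optimality gives $A_t\mu\in\partial\|b\|_1$, so $b$ is a soft-thresholding of $\ts$. Hence $b$ and $\mu$ vanish on $J$, and
\begin{equation}\label{eq:mu}
\|b\|_2\le R,\quad \|\mu\|_2^2\le\varrho:=\frac{R^2}{R^2+\sigma^2},\quad A_t\|\mu\|_\infty\le1,\quad \mu^\top b\ge0,\quad A_t(\nu+\mu^\top b)=B(t).
\end{equation}
Under (P), put $b=\ts$, $\nu=1$ and $\mu=0$. In both cases the \emph{score} $e_i=(y_i-x_i^\top b)/\nu$ satisfies
\begin{equation}\label{eq:dec}
x_i=e_i\mu+\tilde x_i,\qquad y_i=(\nu+\mu^\top b)e_i+\tilde x_i^\top b,
\end{equation}
where $\tilde x_i\sim\mathcal N(0,I-\mu\mu^\top)$ is independent of $e_i$. Under (G), $e_i\sim\mathcal N(0,1)$.

\paragraph{Classes.}
Fix $\eta\in(0,1/10)$ and put $\gamma=\eta^2$. We use three systems of classes. Each has a \emph{bulk} class, indexed by $0$.
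\begin{itemize}\setlength\itemsep{1pt}
\item[(I)] Under (G) with $t=1$, the single class $\{|e|\le\log n\}$ is both bulk and lead, with $T_0^2=T_*^2=1-\eta$.
\item[(II)] Under (G) with $t=\log N$, the lead class is $\{T_*\le|e|\le\log n\}$, with $T_*^2=(1-\eta)\log N$. The bulk is $\{|e|<T_*\}$, with $T_0^2=1/2$.
\item[(III)] Under (P), the bulk is $\{|e|<T_1\}$. The constant $T_1$ is so large that the bulk has probability at least $3/4$ and $T_0^2:=\frac12\E[e^2\mid|e|<T_1]$ is positive. The other classes are $\{T_j\le|e|<2T_j\}$, with $T_j=2^{j-1}T_1\le n$. The lead is one with $T_*\asymp N^{(1-\eta)/(2\kappa+2)}$.
\end{itemize}
W.h.p.\ every row has a class. On a class of scale $T$ we have $|e|\lesssim T$. Moreover, $N$ independent scores from that class satisfy
\begin{equation}\label{eq:energy}
\textstyle\sum_i e_i^2\ge T^2N\quad\text{with probability at least }1-n^{-4},
\end{equation}
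either trivially or by Hoeffding's inequality. In (II) and (III), the probability $P_*$ of the lead class satisfies
\begin{equation}\label{eq:lead}
P_*/T_*=N^{-(1-\eta)/2+o(1)} .
\end{equation}
The \emph{budget} of a class is $\beta=(1-\eta)TA_1(\nu+\mu^\top b)$. Thus $T\sqrt N\lesssim\beta\lesssim T\sqrt N$.

\paragraph{Reduced rows.}
Let $w_i\in\R^{p-1}$ be $x_i$ with its pair $\ell_i$ replaced by the single number $\varsigma_ir_i$. Let $\F$ be generated by all $(y_i,w_i,\ell_i)$. The steering pairs are rotation invariant and independent of $(y,X_{-J})$, so the $\alpha_i$ are i.i.d.\ uniform and independent of $\F$. Given $\F$ and the assigned atoms, each $\phi_i$ is a fixed shift of $\alpha_i$. Therefore
\begin{equation}\label{eq:unif}
\text{the $\phi_i$ are i.i.d.\ uniform, and independent of $\F$ and of the assigned atoms.}
\end{equation}

\subsection{Key Lemmas}

\begin{lemma}[$\ell_1$ bound for every fit]\label{lem:budget}
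Fix $\delta\in(0,1)$. W.h.p., for all $I$, $\tau$, $\lambda$ and $b'\in\R^p$, every fit satisfies
\[
\|\hth_I\|_0\le N,\qquad \|\hth_I\|_1\le\|b'\|_1+\frac{\|y_I-X_Ib'\|_2}{\sqrt{2(1-\delta)H}} .
\]
If $N\lambda<\tau$, then also $\|y_I-X_I\hth_I\|_2\le N\lambda$. The event depends only on $X$.
\end{lemma}
\begin{proof}
Put $x=\sqrt{2(1-\delta)H}$. For large $n$, a standard normal exceeds $x+1$ in absolute value with probability at least $e^{-(1-\delta/2)H}$. So for fixed $I$ and a fixed unit vector $u$,
\[
\Prob(\|X_I^\top u\|_\infty\le x+1)\le\exp(-Ne^{\delta H/2}).
\]
Take a union bound over at most $n^N$ sets $I$ and a $1/N$-net of the sphere with at most $(3N)^N$ points. W.h.p.\ all entries of $X$ are at most $\sqrt N$ in absolute value, so the columns of each $X_I$ have norm at most $N$. Hence w.h.p.\ $\|X_I^\top u\|_\infty\ge x\|u\|_2$ for all $I$ and $u$.

For a fit, put $u=\psi_\tau(y_I-X_I\hth_I)/(N\lambda)$. Optimality gives $X_I^\top u\in\partial\|\hth_I\|_1$, so $\|u\|_2\le1/x$. Since $\psi_\tau$ preserves signs,
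\[
\|\hth_I\|_1=u^\top X_I\hth_I\le u^\top y_I\le\|b'\|_1+\|u\|_2\|y_I-X_Ib'\|_2 .
\]
Almost surely no $u\in\R^N$ solves $N+1$ of the equations $X_{I,j}^\top u=\pm1$, which gives the sparsity bound. Finally, $\|\psi_\tau(y_I-X_I\hth_I)\|_2\le N\lambda$. If $N\lambda<\tau$, no residual is clipped.
\end{proof}

\begin{lemma}[Geometric median of sparse vectors]\label{lem:gm}
Let $\bar\theta$ be a geometric median of $N$-sparse vectors $\theta_1,\dots,\theta_K$, and put $\Lambda=\|\bar\theta\|_1$. Then
\begin{equation}\label{eq:gm}
\sum_{k:\|\theta_k\|_1<\Lambda}\frac{\Lambda-\|\theta_k\|_1}{\|\theta_k\|_1+\|\bar\theta\|_2}\le\sqrt N\;\#\{k:\|\theta_k\|_1\ge\Lambda\}.
\end{equation}
\end{lemma}
\begin{proof}
By optimality there are vectors $v_k$ of norm at most $1$ with $\sum_kv_k=0$, where $v_k=(\theta_k-\bar\theta)/\|\theta_k-\bar\theta\|_2$ if $\theta_k\ne\bar\theta$. Let $\zeta=\sgn\bar\theta$. If $\|\theta_k\|_1<\Lambda$, then $-\zeta^\top v_k$ is at least the $k$th summand in~\eqref{eq:gm}. For every $k$ we have $\zeta^\top v_k\le\sqrt N$. Indeed, if $\theta_k\ne\bar\theta$, the coordinates outside $\supp\theta_k$ contribute at most zero, and if $\theta_k=\bar\theta$, then $\|\zeta\|_2\le\sqrt N$. Now use $\sum_k\zeta^\top v_k=0$.
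\end{proof}

Let $I$ be a set of $N$ rows with a common class and a common pair $\ell$, and let $W$ be its matrix of reduced rows. Call $I$ \emph{regular} if there is a $u$ with $\|u\|_2\le1$ such that, for all $h\in\R^{p-1}$,
\begin{gather}
\sqrt N\|h\|_2\le(\log n)^{C_1}(\|Wh\|_2+\|h\|_1),\label{eq:R1}\\
u^\top y_I\ge(1-\eta)\beta,\qquad |u^\top Wh|\le\|h\|_1+N^{1/2-\gamma}\|h\|_2 .\label{eq:R2}
\end{gather}

\begin{lemma}[Random sets are regular]\label{lem:reg}
For a suitable constant $C_1$ and large $n$, a set of $N$ independent rows, conditioned on a given class and pair, is regular with probability at least $1-n^{-3}$.
\end{lemma}
\begin{proof}
We use Theorem~1.4 of Liaw et al.~\cite{liaw}. If $M$ has $N$ independent isotropic rows of sub-Gaussian norm at most $\Psi$, and $\mathcal T$ is bounded with Gaussian width $w(\mathcal T)$, then with probability at least $1-e^{-x^2}$,
\[
\sup_{h\in\mathcal T}\bigl|\|Mh\|_2-\sqrt N\|h\|_2\bigr|\le C\Psi^2\bigl(w(\mathcal T)+x\sup_{h\in\mathcal T}\|h\|_2\bigr).
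\]
A conditioned reduced row consists of independent centered blocks: $x_{i,-J}$, the number $\varsigma_ir_i$, and the other steering pairs. By~\eqref{eq:mu}--\eqref{eq:dec}, its covariance $\Sigma$ is bounded below by a positive constant times the identity, and its sub-Gaussian norm is $\lesssim1$. Apply the theorem to $M=W\Sigma^{-1/2}$, with $\mathcal T$ the image of the unit $\ell_1$ ball under $\Sigma^{1/2}$ and $x=2\sqrt{\log n}$. This gives~\eqref{eq:R1}.

Now condition on scores that satisfy~\eqref{eq:energy}. Put $A=(1-\eta)TA_1$ and $u=Ae_I/\|e_I\|_2^2$, so that $\|u\|_2^2\le(1-\eta)^2/(2H)$. By~\eqref{eq:dec}, $u^\top y_I$ is $\beta$ plus a centered normal of variance at most $R^2$. Also $X_{I,-J}^\top u=A\mu+G$, where $G$ is centered Gaussian with covariance at most $\|u\|_2^2I$.

Under (G) we have $T^2\le t\le H$, and under (P) we have $\mu=0$. In both cases $\|A\mu\|_\infty\le1-\eta$ and $\|A\mu\|_2^2\le N$. So at most $4N/\eta^2$ coordinates have $|A\mu_j|>\eta/2$. A centered normal $Z$ of variance at most $v\le1/2$ satisfies $\E(|Z|-x)_+^2\le e^{-x^2/(2v)}$. Using $x=\eta$ on those coordinates and $x=1-\eta/2$ on the rest,
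\[
\E\operatorname{dist}^2\bigl(A\mu+G,[-1,1]^{p-|J|}\bigr)\le\frac{4N}{\eta^2}e^{-\eta^2H}+pe^{-(1+\eta)H}=O(N^{1-8\gamma}).
\]
By Gaussian concentration, this distance is $O(N^{1/2-4\gamma})$ with probability at least $1-n^{-4}$. The $O(\log n)$ steering coordinates of $W^\top u$ have bounded sub-Gaussian norm. With probability $1-O(n^{-4})$, their Euclidean norm and $|u^\top y_I-\beta|$ are both $\lesssim1$. Together these facts give~\eqref{eq:R2}.
\end{proof}

\begin{lemma}[A regular set returns its planted vector]\label{lem:plant}
Fix $\tau$, let $\lambda\le1/n$, and work on the event of Lemma~\ref{lem:budget}. Let $I$ be regular, with scale $T$, budget $\beta$ and pair $\ell$, and let $\|y_I\|_2\lesssim T\sqrt N$. Let $\tc=a+c\,\omega_\ell(\phi)$, where $c>0$ and $a$ is $d$-sparse and vanishes on $J$. Suppose that
\begin{gather*}
\|\tc\|_1\le(1-2\eta)\beta,\qquad \xi:=\|y_I-X_I\tc\|_2+N/n\le T,\\
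\|X_I\omega_\ell(\phi+\pi/2)-(\varsigma_ir_i)_{i\in I}\|_2\le N^{1/2-\gamma}.
\end{gather*}
Then every fit satisfies $\|\hth_I-\tc\|_2\lesssim(1+\|\tc\|_2/T)\,\xi/\sqrt N$.
\end{lemma}
\begin{proof}
Write $\hth_I=(1-\vartheta)\tc+g$ with $g\perp\omega_\ell(\phi)$. Let $h\in\R^{p-1}$ list the coordinates of $g$ outside pair $\ell$ and its coefficient along $\omega_\ell(\phi+\pi/2)$. Then $\|h\|_2=\|g\|_2$ and $\|h\|_1\le\|g\|_1$. The residual bound of Lemma~\ref{lem:budget} gives
\[
Wh=\vartheta y_I+\Delta,\qquad \|\Delta\|_2\le(1+|\vartheta|)\xi+N^{1/2-\gamma}\|h\|_2 .
\]
Put $Q=\|h\|_1+\beta|\vartheta|+\xi$. Insert the last display in~\eqref{eq:R1} and absorb the term in $\|h\|_2$. This gives $\sqrt N\|h\|_2\lesssim Q$, and hence $\|\Delta\|_2\le\xi+o(Q)$. Now~\eqref{eq:R2} yields
\begin{equation}\label{eq:p1}
(1-\eta)\beta|\vartheta|\le\|h\|_1+\xi+o(Q).
\end{equation}
Let $S=\supp\tc$. Then $\|g_S\|_1\le\sqrt{d+2}\,\|h\|_2=o(Q)$. Lemma~\ref{lem:budget} with $b'=\tc$ gives
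\[
\|\tc\|_1+\xi\ge\|\hth_I\|_1\ge(1-|\vartheta|)\|\tc\|_1+\|g\|_1-2\|g_S\|_1 ,
\]
and therefore
\begin{equation}\label{eq:p2}
\|h\|_1\le(1-2\eta)\beta|\vartheta|+\xi+o(Q).
\end{equation}
Adding~\eqref{eq:p1} and~\eqref{eq:p2} gives $\eta\beta|\vartheta|\le2\xi+o(Q)$. With~\eqref{eq:p2}, this implies $Q=O(\xi)$. The claim follows from $\|\hth_I-\tc\|_2\le|\vartheta|\|\tc\|_2+\|h\|_2$.
\end{proof}

\subsection{Guarantee for the Algorithm}

\begin{proposition}[Steering]\label{prop:steer}
Fix $\tau$ and let $\lambda\le1/n$. Run Algorithm~\ref{alg} with one of the systems \emph{(I)--(III)} and a target with $\|\theta\|_1\le(1-3\eta)\beta_*$. Then, for every choice of minimizers,
\[
\|\gm-\theta\|_2=O_p(D_0/\sqrt n).
\]
For system \emph{(I)}, the same bound holds for $\av$.
\end{proposition}
\begin{proof}
\textit{Step 1 (Sizes).}
W.h.p.\ every row has a class and a pair, $r_i\lesssim1$, and $|y_i|\lesssim T_j$ on class $j$. Also w.h.p.\ $n_0\ge2n/3$ and $n_*\ge nP_*/2$. In system (I), $\chi=0$. In the others, \eqref{eq:lead} gives $\chi\le N^{3\gamma-\eta/2+o(1)}\to0$.

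By~\eqref{eq:atoms}, an atom used in class $j$ has $\|a\|_2+\|a-\theta\|_2\lesssim T_jN^{\gamma/2}$. Since $T_jN^{2\gamma}\le D_j\le T_jN^{1/2-\gamma}$, we get $c=(1-o(1))D_j$ and $D_j=o(\beta_j)$. Hence $\|\tc_i\|_1\le(1-2\eta)\beta_j$ for every row. The number $\Gamma$ of groups satisfies $\Gamma\lesssim N^2$.

\textit{Step 2 (The rows are balanced).}
Consider the unit vectors $v_i=(\tc_i-\theta)/D_j$. Outside $J$, their sum is
\[
\frac{n_*\chi}{D_*}\theta-\sum_{j\ne*}\frac{n_j}{D_j}\theta=0,
\]
up to a rounding error of norm at most $N^2+1$. On $J$, they are conditionally independent and centered by~\eqref{eq:unif}. Thus $\|\sum_iv_i\|_2=O_p(\sqrt n)$.

Also $\|v_i-\omega_{\ell_i}(\phi_i)\|_2=o(1)$ uniformly. The matrix $n^{-1}\sum_i\omega_{\ell_i}(\phi_i)\omega_{\ell_i}(\phi_i)^\top$ has conditional mean of operator norm at most $1/2$, and deviates from it by $O_p(n^{-1/2})$ in Frobenius norm. So
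\begin{equation}\label{eq:half}
\Bigl\|\frac1n\sum_iv_iv_i^\top\Bigr\|_{\mathrm{op}}\le\frac12+o_p(1).
\end{equation}

\textit{Step 3 (Few strata are bad).}
Call a stratum \emph{good} if it is a regular run, the range $\Delta_k$ of its angles is at most $1/N$, and all its rows have $|y_i-x_i^\top a|\le T_jN^\gamma$. Leftover rows form at most $\Gamma$ strata. The ranges in a group sum to at most $2\pi$, so at most $2\pi N\Gamma$ runs have $\Delta_k>1/N$.

By a union bound, w.h.p.\ every $N\times N$ submatrix of $X$ has operator norm $\lesssim\sqrt N$. Then, for each $N$-sparse $a$, fewer than $N$ rows have $|x_i^\top a|>N^{\gamma/4}\|a\|_2$. By Step~1, at most $N\Gamma$ runs violate the last condition.

For regularity, call the rows with a given class and pair a \emph{cell}. In a cell with at least $N$ rows, let $U$ be the fraction of $N$-subsets that are not regular. It is $\F$-measurable. Given all classes and pairs, its mean is at most $n^{-3}$ by Lemma~\ref{lem:reg}. Given $\F$, the atoms and angles are exchangeable within the cell, by~\eqref{eq:unif}. So the conditional expected number of irregular runs in the cell is at most $KU$. There are $O(\log^2n)$ cells, so w.h.p.\ all runs are regular. Altogether, w.h.p.\ the number of bad strata is $K_{\rm bad}\lesssim N^3$.

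\textit{Step 4 (The fits are balanced).}
Let $I_k$ be good, with class $j$, and take any $i\in I_k$. Every $i'\in I_k$ has $|z_{i'}|\le2N^{-\gamma}$. By~\eqref{eq:exact},
\[
|y_{i'}-x_{i'}^\top\tc_i|\le D_jr_{i'}\Delta_k,\qquad
|x_{i'}^\top\omega_{\ell_i}(\phi_i+\pi/2)-\varsigma_{i'}r_{i'}|\le r_{i'}(\Delta_k+z_{i'}^2)\lesssim N^{-2\gamma}.
\]
So Lemma~\ref{lem:plant} applies to $\tc_i$, with $\xi\lesssim D_j\sqrt N\Delta_k+N/n\lesssim T_jN^{-\gamma}$. It gives
\[
\epsilon_k:=\max_{i\in I_k}\frac{\|\hth_k-\tc_i\|_2}{D_j}\lesssim\frac{\xi}{T_j\sqrt N}\lesssim\sqrt N\Bigl(\Delta_k+\frac1n\Bigr).
\]
Over the good strata, $\max_k\epsilon_k=o(1)$ and $\sum_k\epsilon_k\lesssim\sqrt N\,\Gamma$. The unit vector $\hat v_k=(\hth_k-\theta)/\|\hth_k-\theta\|_2$ is within $2\epsilon_k$ of $v_i$ for every $i\in I_k$. Since $\sqrt n/N\ge N^{7/2}$, Steps~2 and~3 give
\[
Z:=\Bigl\|\sum_{k\text{ good}}\hat v_k\Bigr\|_2+K_{\rm bad}+1\le\frac1N\Bigl\|\sum_iv_i\Bigr\|_2+2K_{\rm bad}+2\sum_k\epsilon_k+1=O_p(\sqrt n/N).
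\]

\textit{Step 5 (Curvature).}
For a unit vector $v$ and $D>0$,
\[
\|Dv-h\|_2\ge D-v^\top h+\frac{\|h\|_2^2-(v^\top h)^2}{2(D+\|h\|_2)} .
\]
Apply this to the good strata, keeping the last term only for those in the bulk. Apply the triangle inequality to the bad strata. There are at least $(2/3-o(1))K$ good bulk strata, and their fits lie within $2D_0$ of $\theta$. By~\eqref{eq:half}, w.h.p.\ for all $h$ with $\|h\|_2\le D_0$,
\[
\sum_k\|\hth_k-\theta-h\|_2-\sum_k\|\hth_k-\theta\|_2\ge-Z\|h\|_2+\frac{K\|h\|_2^2}{40D_0}.
\]
The right side is positive on the sphere of radius $41D_0Z/K=O_p(D_0/\sqrt n)$, and w.h.p.\ this radius is below $D_0$. By convexity, every geometric median lies inside this sphere around $\theta$.

\textit{Step 6 (The average).}
In system (I), Lemma~\ref{lem:budget} with $b'=0$ gives $\|\hth_k-\theta\|_2\lesssim\sqrt N$ for all $k$. The bad strata therefore contribute $\lesssim N^{7/2}$ to $\|\sum_k(\hth_k-\theta)\|_2$, which is $o(D_0\sqrt n/N)$. The good strata contribute $O_p(D_0\sqrt n/N)$, as in Step~4. Divide by $K$.
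\end{proof}

\subsection{Attainable Outputs under Gaussian Noise}

\begin{theorem}[Sharp radii]\label{thm:main}
Assume \emph{(G)} and fix $\delta\in(0,1)$. In \emph{(b)} and \emph{(c)}, fix $\tau\in(0,\infty]$ and let $\lambda\le1/n$.
\begin{enumerate}\setlength\itemsep{1pt}
\item[(a)] W.h.p., for all stratifications and all stratum-specific tunings $(\tau_k,\lambda_k)$,
\[
\|\av\|_1\le(1+\delta)B(1),\qquad \|\gm\|_1\le(1+\delta)B(\log N).
\]
\item[(b)] For every target with $\|\theta\|_1\le(1-\delta)B(\log N)$, some stratification gives $\|\gm-\theta\|_2=O_p(N^{1/2-\gamma}/\sqrt n)$, where $\gamma=\delta^2/100$.
\item[(c)] For every target with $\|\theta\|_1\le(1-\delta)B(1)$, some stratification puts both $\av$ and $\gm$ within $O_p(N^{2\gamma}/\sqrt n)$ of $\theta$. It is computed in polynomial time from $\theta$, $J$ and the data. It is uniformly distributed and independent of $(y,X_{-J})$.
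\end{enumerate}
\end{theorem}
\begin{proof}
(a) It suffices to prove the bounds with factors that tend to $1$ as $\delta\to0$. For the average, let $b$ attain $B(1)$. By Cauchy--Schwarz and the law of large numbers, every stratification has
\[
\frac1K\sum_k\|y_{I_k}-X_{I_k}b\|_2\le\sqrt{N/n}\,\|y-Xb\|_2=(1+o_p(1))\sqrt{N(\sigma^2+\|b-\ts\|_2^2)} .
\]
Now average the bound of Lemma~\ref{lem:budget}. This argument is also valid under (P).

For the geometric median, use the scores for $t=\log N$. Call a stratum \emph{large} if $\sum_{i\in I_k}e_i^2>(1+\delta)^2N\log N$. Each large stratum contributes at least $\delta N\log N$ to
\[
\sum_{i=1}^n\bigl(e_i^2-(1+\delta)\log N\bigr)_+ .
\]
This sum does not depend on the stratification, and its mean is at most $2nN^{-(1+\delta)/2}$. So, uniformly over stratifications, there are $o_p(K/\sqrt N)$ large strata. By Lemma~\ref{lem:budget}, all other fits have $\ell_1$ norm at most $B'=(1+\delta)(1-\delta)^{-1/2}B(\log N)$. Suppose that $\|\gm\|_1>(1+\delta)B'$. Since $\|\gm\|_2\le\|\gm\|_1$, the left side of~\eqref{eq:gm} is at least $(1-o_p(1))K\delta/(2+\delta)$. Its right side is $o_p(K)$. W.h.p.\ this is impossible.

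(b), (c) Take $\eta=\delta/10$. In systems (I) and (II), \eqref{eq:mu} gives $\beta_*=(1-\eta)^{3/2}B(t)$, so $(1-3\eta)\beta_*\ge(1-\delta)B(t)$. Proposition~\ref{prop:steer} gives both error bounds.

For (c), put all rows in one class without looking at the scores. This agrees with system (I) w.h.p.\ and does not use $\ts$. Given $(y,X_{-J})$, the pair, atom and angle are exchangeable across rows, by~\eqref{eq:unif}. The law of the partition is then invariant under permutations of the rows, so it is uniform.
\end{proof}

\begin{remark}
Part (c) applies to pure noise. If $\ts=0$, any target with $\|\theta\|_1\le(1-\delta)\sigma\sqrt{N/(2H)}$ can be produced without altering an observation. After $O(\log n)$ null columns are deleted, no test can distinguish the partition from a random one.
\end{remark}

\subsection{Heavy-Tailed Noise}

\begin{theorem}[Exact exponent]\label{thm:heavy}
Assume \emph{(P)}, fix $\delta\in(0,1)$, and put $\bar\kappa=(\kappa+2)/(2\kappa+2)$.
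\begin{enumerate}\setlength\itemsep{1pt}
\item[(a)] W.h.p., for all stratifications and tunings, $\|\av\|_1\le(1+\delta)B(1)$, and $\|\gm\|_2\le\sqrt N$ implies $\|\gm\|_1\le N^{\bar\kappa+\delta}$.
\item[(b)] The conclusion of Theorem~\ref{thm:main}\emph{(b)} holds for every target with $\|\theta\|_1\le N^{\bar\kappa-\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The average was treated above. Put $T=N^{1/(2\kappa+2)+\delta}$, and suppose that $\|\gm\|_2\le\sqrt N$ and $\|\gm\|_1>T\sqrt N=N^{\bar\kappa+\delta}$. Lemma~\ref{lem:budget} gives $\|\hth_k\|_1\le\|y_{I_k}\|_2$. W.h.p.\ $\|y\|_2^2=O(n)$, so at least half of the strata have $\|y_{I_k}\|_2=O(\sqrt N)$. The left side of~\eqref{eq:gm} is then at least a positive constant times $KT$.

Each stratum counted on the right has $\|y_{I_k}\|_2^2>T^2N$. It contributes at least $T^2N/2$ to $\sum_{i=1}^n(y_i^2-T^2/2)_+$, whose mean is $O(nT^{2-\kappa})$. So the right side is $O_p(K\sqrt N\,T^{-\kappa})$, uniformly over stratifications. This is $o_p(KT)$ because $T^{\kappa+1}/\sqrt N\to\infty$, a contradiction.

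(b) In system (III) with $\eta=\delta/10$, we have $\beta_*=N^{\bar\kappa-\eta/(2\kappa+2)+o(1)}$. So $N^{\bar\kappa-\delta}=o(\beta_*)$, and Proposition~\ref{prop:steer} applies.
\end{proof}

\subsection{Thresholds for Full-Sample Accuracy}

Say that an aggregate \emph{succeeds} if some randomized rule chooses the strata and tuning from the data so that the error is $O_p(\sqrt{s\log p/n})$ along every admissible sequence $\ts$. The rule may know $s$ and $\sigma$. Say that the aggregate \emph{fails} if, for some admissible sequence and some constant $c>0$, w.h.p.\ every stratification and tuning gives error at least $c$.

\begin{corollary}[Smallest stratum size]\label{cor}
Let $N\le s\log^2n$, fix $\delta>0$, and put
\[
N_0=\frac{R^2}{R^2+\sigma^2}\cdot2s\log(p/s).
\]
\begin{enumerate}\setlength\itemsep{1pt}
\item[(i)] Under \emph{(G)}, the average succeeds if $N\ge(1+\delta)N_0$. Under \emph{(G)} or \emph{(P)}, it fails if $N\le(1-\delta)N_0$.
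\item[(ii)] Under \emph{(G)}, the geometric median succeeds if $N\ge(1+\delta)N_0/\log s$, and fails if $N\le(1-\delta)N_0/\log s$.
\item[(iii)] Under \emph{(P)}, the geometric median succeeds if $N\ge s^{(\kappa+1)/(\kappa+2)+\delta}$, and fails if $N\le s^{(\kappa+1)/(\kappa+2)-\delta}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $t=1$ in (i) and $t=\log N$ in (ii). The quantity $A_t$ increases with $N$. Near either threshold, $\log N\sim\log s$ and $H\sim\log(p/s)$. So the success and failure conditions imply $A_t\ge(1+\delta')\sqrt{\varrho s}$ and $A_t\le(1-\delta')\sqrt{\varrho s}$, respectively, for some $\delta'>0$.

\textit{Failure.}
Let $\ts$ have $s$ entries equal to $R/\sqrt s$. Every vector $v$ satisfies $\|v-\ts\|_2\ge R-\|v\|_1/\sqrt s$. In (i) and (ii), taking $b=0$ in~\eqref{eq:B} gives $B(t)\le(1-\delta')R\sqrt s$. Now apply part (a) of Theorem~\ref{thm:main} or~\ref{thm:heavy} with a small enough constant. In (iii), Theorem~\ref{thm:heavy}(a) gives either $\|\gm\|_2>\sqrt N$ or $\|\gm\|_1=o(\sqrt s)$.

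\textit{Success.}
Choose $J$ at random; w.h.p.\ it misses $\supp\ts$. Let $\theta$ be the Lasso on $(y,X_{-J})$ with penalty a large constant times $\sigma\sqrt{\log p/n}$, truncated to its $s$ largest entries. Under a restricted eigenvalue condition, the Lasso with penalty $\lambda\ge2\|X^\top\varepsilon\|_\infty/n$ has error $O(\lambda\sqrt s)$~\cite{brt}. That condition holds w.h.p.\ for our design~\cite{rwy}. Given $\varepsilon$, the entries of $X^\top\varepsilon$ are $\mathcal N(0,\|\varepsilon\|_2^2)$, so w.h.p.\ our penalty is large enough. Truncation at most doubles the error. Hence
\[
\|\theta-\ts\|_2=O_p(\sqrt{s\log p/n}),\qquad \|\theta\|_1=\|\ts\|_1+o_p(1)\le R\sqrt s+o_p(1).
\]
In (iii), w.h.p.\ $\theta$ meets the condition of Theorem~\ref{thm:heavy}(b). In (i) and (ii), put $\zeta=\varrho\sgn\ts$. Using $\|b\|_1\ge\zeta^\top b$, Cauchy--Schwarz, and $\sigma\sqrt{\varrho(1-\varrho)}=(1-\varrho)R$,
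\[
B(t)\ge\zeta^\top\ts+\sigma\sqrt{A_t^2-\|\zeta\|_2^2}\ge\varrho\|\ts\|_1+(1+\delta')(1-\varrho)R\sqrt s\ge\|\ts\|_1+\delta'(1-\varrho)R\sqrt s .
\]
So w.h.p.\ $\theta$ meets the condition of Theorem~\ref{thm:main}(c) or (b), with a small enough constant. In each case we apply the theorem with $\theta$ replaced by $0$ on the exceptional event. Since $N\le s\log^2n$, some stratification brings the aggregate within $o_p(\sqrt{s/n})$ of $\theta$. The rule takes $\lambda=1/n$, any fixed $\tau$, and the stratification whose aggregate is closest to $\theta$.
\end{proof}

\begin{remark}
\emph{Limitation:} the successful rule uses a full-sample pilot, a small penalty and a search over partitions. As in data selection, the result describes what a fixed learner can achieve. It does not give a faster or communication-efficient estimator.
\end{remark}

\subsection{Strata Based on Covariates Alone}

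The next result shows that the stratifier must look at the responses. It covers the SS algorithm of~\cite{mc}, including its random subsampling of $N=m/K$ rows from each stratum.

\begin{proposition}[Single-stratum rate]\label{prop:cov}
Assume \emph{(G)} and $p\ge n^2$. Let $I_1,\dots,I_K$ be at most $n$ sets of $N$ rows, chosen from $X$ and independent randomness. Let the tuning and tie-breaking for $I_k$ depend only on these and on $y_{I_k}$. Then for some admissible $\ts$, w.h.p.\ both $\gm$ and $\av$ have error at least
\[
\tfrac12\min\bigl\{R,\ \sigma\sqrt{s\log n/(48N)}\bigr\}.
\]
\end{proposition}
\begin{proof}
Take $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. Let $\ts$ have one uniformly placed entry in each block, of size $a=\min\{R/\sqrt s,\sigma\sqrt{\log n/(48N)}\}$.

Call column $j$ \emph{heavy} for $I$ if $\|X_{I,j}\|_2^2>4N$. For fixed $I$ this has probability at most $e^{-0.8N}$. With $L=\lceil2\log n\rceil$, the probability that some $I$ has $L$ heavy columns is at most $n^Np^Le^{-0.8NL}\to0$. So w.h.p.\ at most $KL=o(p)$ columns are heavy for some $I_k$.

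Fix a block. Condition on $X$, the randomization and the entries in the other blocks. Let $P_j$ be the law of $y_{I_k}$ when this block's entry is at $j$, and let $P_0$ be its law when the entry is omitted. If $j$ is not heavy for $I_k$, then H\"older's inequality gives
\[
P_j(j\in\supp\hth_k)\le e^{3a^2\|X_{I_k,j}\|_2^2/(2\sigma^2)}P_0(j\in\supp\hth_k)^{3/4}\le n^{1/8}P_0(j\in\supp\hth_k)^{3/4}.
\]
Fits are $N$-sparse, so $\sum_jP_0(j\in\supp\hth_k)\le N$. Average over $j$ using Jensen's inequality, and sum over $k$. Since $N/M\le2n^{-5/3}$, the total is at most $Kn^{1/8}(N/M)^{3/4}\le2n^{-1/8}$.

Thus the expected fraction of $\supp\ts$ that appears in any fit tends to zero. Both aggregates lie in the convex hull of the fits. So w.h.p.\ they vanish on at least a quarter of $\supp\ts$, and have error at least $a\sqrt s/2$. This holds on average over $\ts$, and hence for some fixed $\ts$.
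\end{proof}

\begin{remark}
Let $m=KN$, with $K,s\to\infty$ and $s\log p\le N$. The lower bound is then of order $\sqrt{Ks\log p/m}$. This exceeds, by an unbounded factor, the bound $\sqrt{s\log p/m}+\sqrt{K/m}$ stated in Proposition~4.3 of~\cite{mc}.
\end{remark}

\section{Numerical Illustration}

Table~\ref{tab} evaluates the thresholds for $s=n^{1/10}$, $p=n^2$ and $R=\sigma$. The entries are asymptotic values from Corollary~\ref{cor}, not simulation results. In the last row, no single fit has enough nonzero entries to represent a general $\ts$, yet the geometric median of the fits attains the full-sample rate.

\begin{table}[h]
\centering\small
\caption{Smallest stratum size that permits the full-sample rate.}\label{tab}
\begin{tabular}{llc}
\toprule
Aggregate & Noise & Threshold for $N$\\
\midrule
Average & Gaussian & $19\,s\log s$\\
Average & Student $t(3)$ & at least $19\,s\log s$\\
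Geometric median & Gaussian & $19\,s$\\
Geometric median & Student $t(3)$ & $s^{4/5+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

With many strata and a small penalty, the partition alone can move SS to any target in an explicit $\ell_1$ ball. No partition or tuning reaches bounded targets appreciably outside that ball. The ball is larger for the geometric median than for the average. This lowers the stratum size needed for full-sample accuracy by a factor $\log s$ under Gaussian noise, and by a power of $s$ under polynomial tails. It also shows that guarantees for median aggregation over fixed blocks do not extend to arbitrary data-dependent strata.

\paragraph{Future directions.}
First, the restriction $N\le n^{1/9}$ comes from a crude count of bad strata, and the thresholds for few strata are open. Second, our upper bounds cover every penalty, but the attainable set at the usual penalty $\lambda\asymp\sqrt{\log p/N}$ is unknown. Third, the construction relies on rotation invariance of the steering pairs, and general sub-Gaussian designs need another argument.

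\end{document}
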